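\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\supp}{supp}
\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[Approximate supports of Fourier pairs]{On the approximate supports of a function and its Fourier transform: a complete description}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{42A38, 42A05, 30H15, 94A12}
\keywords{Donoho--Stark uncertainty principle, approximate support, Nazarov's inequality, Tur\'an lemma, decreasing rearrangement}

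\begin{abstract}
The Donoho--Stark principle relates the sizes of the approximate supports of a function and of its Fourier transform at a fixed precision. We determine, up to absolute constants, how these sizes can depend on the precision on the real line. Let $1\le p\le 2$ and let $S_m(f)$ be the least measure of a set outside which $f$ has at most $10^{-m}$ of its $L^p$ norm. First we prove that the Donoho--Stark bounds add up:
$S_m(f)\ge c\sum_{j\le m}1/S_j(\wh f)$.
This strengthens Nazarov's uncertainty principle. Next we show that this inequality and its mirror image are the only restrictions on the two non-decreasing sequences. Finally, we deduce that if $f$ and $\wh f$ are integrable, then they can be replaced simultaneously by their symmetric decreasing rearrangements, up to a constant factor and an absolute dilation. The main tool is a one-sided Tur\'an lemma.
\end{abstract}

\maketitle

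\section{Introduction}

Donoho and Stark \cite{DS} proved that a function on $\R$ and its Fourier transform
\[
\wh f(\xi)=\int_\R f(x)e^{-2\pi i x\xi}\,dx
\]
cannot both be concentrated on sets of small measure, whatever the shape of these sets. Concentration is measured as follows.

\begin{definition}\label{def:supp}
Let $p\in[1,\infty]$, $0\ne f\in L^p(\R)$ and $\ve\in(0,1)$. We call $f$ \emph{$(p,\ve)$-supported} on a measurable set $E$ if $\norm{f\one_{E^c}}_p\le\ve\norm f_p$. The infimum of the Lebesgue measures $\abs E$ of such sets is denoted by $\abs{\supp^p_\ve(f)}$. For $m=1,2,\dots$ we abbreviate
\[
S^p_m(f)=\abs{\supp^p_{10^{-m}}(f)}.
\]
\end{definition}

Thus $S^p_m(f)$ is the room needed to hold $f$ to $m$ decimal digits.

\begin{thm}[\cite{DS}]\label{thm:DS}
If $0\neq f\in L^2(\R)$ and $\ve+\eta\le1$, then
\[
\abs{\supp^2_\ve(f)}\,\abs{\supp^2_\eta(\wh f)}\ \ge\ (1-\ve-\eta)^2.
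\]
\end{thm}

This estimate uses very little about the Fourier transform. Wigderson and Wigderson \cite{WW} obtained its $\ell^1$ and $\ell^2$ versions for every square matrix $A$ with entries of modulus at most one and $A^*A=kI$. Such matrices are called special $k$-Hadamard, see also \cite{DLP}. Ayoush \cite{Ay} proved for them that
\begin{equation}\label{eq:Ay}
\abs{\supp^p_\ve(v)}\,\abs{\supp^p_\eta(Av)}\ \ge\ k(1-\ve-\eta)^p
\end{equation}
in the whole range $1\le p\le2$, and that no bound of this kind survives for $p>2$.

The right-hand side of \eqref{eq:Ay} stays bounded as the errors tend to zero. It is pointed out in \cite[Section~4]{WW} that the real line behaves differently. By the theorems of Benedicks \cite{Be} and Amrein--Berthier \cite{AB}, the exact supports of $f$ and $\wh f$ cannot both have finite measure. The quantitative form of this fact is due to Nazarov.

\begin{thm}[\cite{Na}]\label{thm:Na}
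There is an absolute constant $C$ such that for all $f\in L^2(\R)$ and all sets $E,\Sigma\subseteq\R$ of finite measure
\[
\norm f_2^2\ \le\ Ce^{C\abs E\abs\Sigma}\bigl(\norm{f\one_{E^c}}_2^2+\norm{\wh f\one_{\Sigma^c}}_2^2\bigr).
\]
\end{thm}

Together, Theorems~\ref{thm:DS} and~\ref{thm:Na} give
\begin{equation}\label{eq:Na}
S^2_m(f)\,S^2_m(\wh f)\ \ge\ cm .
\end{equation}
The Gaussian shows that \eqref{eq:Na} has the right order for each single $m$. However, a function has a whole sequence of approximate supports, and \eqref{eq:Na} does not tell which pairs of sequences occur. For example, it does not decide whether $f$ can have support of finite measure while the decreasing rearrangement of $\wh f$ decays exponentially.

Here we describe all possible pairs. Our main result says that every digit of $\wh f$ demands its own share of the support of $f$.

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ with the following property. If $1\le p\le2$, $f\ne0$ and $f,\wh f\in L^p(\R)$, then for every $m\ge1$
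\begin{equation}\label{eq:main}
S^p_m(f)\ \ge\ c\sum_{j=1}^m\frac1{S^p_j(\wh f)},
\qquad
S^p_m(\wh f)\ \ge\ c\sum_{j=1}^m\frac1{S^p_j(f)} .
\end{equation}
\end{thm}

Keeping one term of the sum, we get a bound of the Donoho--Stark type. Replacing all terms by the smallest one, we get \eqref{eq:Na}. The full sum can be larger by an unbounded factor. If $S^2_m(\wh f)\le m$ for all $m$, then \eqref{eq:Na} only bounds $S^2_m(f)$ from below by a constant, whereas \eqref{eq:main} gives $S^2_m(f)\ge c\log m$. In particular, the question above has a negative answer.

Our second result shows that nothing else is true.

\begin{definition}\label{def:adm}
A pair of non-decreasing sequences of positive numbers $(a_m)_{m\ge1}$, $(b_m)_{m\ge1}$ is \emph{admissible} if
\[
a_m\ge\sum_{j=1}^m\frac1{b_j}\quad\text{and}\quad b_m\ge\sum_{j=1}^m\frac1{a_j}\qquad\text{for all }m\ge1 .
\]
\end{definition}

\begin{thm}\label{thm:converse}
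There is an absolute constant $C$ with the following property. For every $p\in[1,2]$ and every admissible pair there is an $f$ with $f,\wh f\in L^p(\R)$ such that for all $m\ge1$
\[
C^{-1}a_m\le S^p_m(f)\le Ca_m,\qquad C^{-1}b_m\le S^p_m(\wh f)\le Cb_m .
\]
Moreover, the upper bounds are realized by intervals centred at the origin.
\end{thm}

So, up to absolute constants, the pairs of sequences $S^p_m(f)$, $S^p_m(\wh f)$ are exactly the admissible pairs. No regularity of the sequences is assumed. The answer does not depend on $p\in[1,2]$, and arbitrary sets are no better than intervals at all precisions at once. The last statement has a pointwise counterpart. Let $f^*$ denote the decreasing rearrangement of $\abs f$ on $[0,\infty)$.

\begin{thm}\label{thm:rearr}
There is an absolute constant $C$ with the following property. If $f\ne0$ and $f,\wh f\in L^1(\R)$, then there are an even function $g$ and a number $M>0$, depending on $f$, such that for all $x,\xi\in\R$
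\begin{align*}
M^{-1}f^*(C\abs x)\ &\le\ g(x)\ \le\ Mf^*(\abs x/C),\\
M^{-1}(\wh f)^*(C\abs\xi)\ &\le\ \wh g(\xi)\ \le\ M(\wh f)^*(\abs\xi/C).
\end{align*}
\end{thm}

This transfers uniqueness theorems from pointwise majorants to distribution functions. Let $\varphi,\psi$ be bounded, non-increasing and integrable on $[0,\infty)$, and suppose that the estimates $\abs{g(x)}\le\varphi(\abs x)$ and $\abs{\wh g(\xi)}\le\psi(\abs\xi)$ force $g=0$. Then the estimates $f^*(t)\le\varphi(Ct)$ and $(\wh f)^*(t)\le\psi(Ct)$ force $f=0$. Theorems of the first kind go back to Hardy, Morgan, Paley--Wiener and Ingham, see \cite{HJ}, \cite{In}. Recently Neyt \cite{Ne} proved optimal ones under regularity assumptions on the majorants, with conditions similar in form to Definition~\ref{def:adm}. Their proofs rely on the analyticity or quasianalyticity produced by pointwise decay. Decay of $(\wh f)^*$ does not even make $f$ differentiable. Here is a special case.

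\begin{cor}\label{cor:log}
Let $0\ne f\in L^2(\R)$ vanish outside a set $E$ of finite measure. Then $\sum_{m\ge1}1/S^2_m(\wh f)\le C\abs E$. If in addition $\wh f\in L^1(\R)$, then
\[
\int_1^\infty\frac{\log(\wh f)^*(t)}{t^2}\,dt>-\infty .
\]
\end{cor}

Earlier rearrangement inequalities for the Fourier transform, due to Montgomery, Donoho--Stark and Jaming (see \cite{Ja2} and the references there), bound the mass of $\wh f$ \emph{on} a given set. Theorem~\ref{thm:rearr} controls the tails, however small they are.

Like Nazarov, we pass from the line to the circle by random periodization. His proof then uses his version of the Tur\'an lemma, whose cost is exponential in the total number of terms of a polynomial. We can afford to count only the terms of intermediate size. This is made possible by the following estimate, which counts the terms on one side of a given frequency and allows any number of them on the other side.

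\begin{thm}\label{thm:turan}
For a trigonometric polynomial $Q(x)=\sum_nc_ne^{inx}$ put
\[
N(Q)=\#\{n<0:\ c_n\ne0\},\qquad T(Q)=\frac1{2\pi}\int_0^{2\pi}\log^+\abs{Q(x)}\,dx .
\]
Then, with $B=2\cdot10^4$,
\[
\abs{c_0}\ \le\ \exp\bigl(40\,N(Q)+B\,T(Q)\bigr).
\]
\end{thm}

We prove Theorem~\ref{thm:turan} in Section~\ref{sec:turan} by examining an extremal polynomial. In Section~\ref{sec:main} we use it to bound the \emph{increments} of the approximate supports from below, and we sum these bounds to get Theorem~\ref{thm:main}. Section~\ref{sec:constr} contains the constructions behind Theorems~\ref{thm:converse} and~\ref{thm:rearr}. The last section discusses $p>2$, special $k$-Hadamard operators and higher dimensions. We make no attempt to optimize the constants.

\section{Notation and preliminaries}

The letters $c$ and $C$ stand for positive absolute constants which may change from line to line. We write $\T=\R/2\pi\Z$ and denote by $\sigma$ the Lebesgue measure on $\T$ normalized by $\sigma(\T)=1$. If $f,\wh f\in L^p(\R)$ with $1\le p\le2$, then $\wh f\in L^p\cap L^{p'}$ by the Hausdorff--Young inequality, so $f\in L^2(\R)$.

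The decreasing rearrangement is characterized by
\begin{equation}\label{eq:rearr}
f^*(t)>\lambda\iff t<\abs{\{\abs f>\lambda\}} .
\end{equation}
For $p<\infty$ the number $t=\abs{\supp^p_\ve(f)}$ is positive and finite, and it is determined by $\int_t^\infty(f^*)^p=\ve^p\norm f_p^p$. The infimum in Definition~\ref{def:supp} is attained by every set $E$ of measure $t$ with
\[
\{\abs f>f^*(t)\}\subseteq E\subseteq\{\abs f\ge f^*(t)\}.
\]
We call such sets \emph{optimal}. Optimal sets for two values of $\ve$ can be chosen nested.

The first lemma is the continuous form of \cite[Lemma~4.6]{Ay}.

\begin{lem}\label{lem:comp}
If $1\le p\le2$ and $0\ne f\in L^p\cap L^2$, then $\abs{\supp^2_{\ve^{p/2}}(f)}\le\abs{\supp^p_\ve(f)}$.
\end{lem}

\begin{proof}
Let $t=\abs{\supp^p_\ve(f)}$ and $\lambda=f^*(t)>0$. We have $(f^*)^2\ge\lambda^{2-p}(f^*)^p$ on $(0,t)$ and the reverse inequality on $(t,\infty)$. Hence the proportion of $\int(f^*)^2$ that comes from $(t,\infty)$ is at most the corresponding proportion of $\int(f^*)^p$, which is $\ve^p$.
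\end{proof}

The next two lemmas come from \cite{Na}. The first is Nazarov's Tur\'an lemma, in the form quoted in \cite[Section~3.1]{Ja1}. The second is his lattice averaging lemma.

\begin{lem}\label{lem:TN}
If a trigonometric polynomial $P$ has at most $k$ non-zero coefficients and $X\subseteq\T$ has positive measure, then
\[
\sup_\T\abs P\le\Bigl(\frac{14}{\sigma(X)}\Bigr)^{k-1}\sup_X\abs P .
\]
\end{lem}

\begin{lem}\label{lem:lattice}
For every measurable $\psi\ge0$ on $\R$,
\[
\int_1^2\sum_{n\ne0}\psi(n\tau)\,d\tau\le2\int_\R\psi .
\]
\end{lem}

\begin{proof}
The left-hand side equals $\int\psi(x)\sum_{\abs x/2\le n\le\abs x}n^{-1}\,dx$. The inner sum has at most $\abs x$ terms, each at most $2/\abs x$.
\end{proof}

We also need two standard facts about the upper half-plane.

\begin{lem}\label{lem:poisson}
Let $U\ge0$ be bounded and continuous on $\R$, and let $H$ be its Poisson integral in the upper half-plane.
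\begin{enumerate}
\item[(i)] If $F(z)=\sum_\nu\gamma_\nu e^{i\nu z}$ is a finite sum with real $\nu\ge0$ and $\log\abs F\le U$ on $\R$, then $\log\abs F\le H$.
\item[(ii)] If $u,v\in\R$ and $y\ge t>0$, then
\[
H(u+v+iy)\le\Bigl(\frac{v^2}{t^2}+\frac{2y}t\Bigr)H(u+it).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) holds because $\log\abs F$ is subharmonic and bounded above. Part (ii) is Harnack's inequality. By the Cauchy--Schwarz inequality, $y^2w^2\le(y^2+v^2)((w-v)^2+y^2)$ for $w\in\R$, so the Poisson kernels satisfy
\[
\frac y{(w-v)^2+y^2}\le\frac{v^2+y^2+t^2}{yt}\cdot\frac t{w^2+t^2}.
\]
The first factor on the right is at most $v^2/t^2+2y/t$.
\end{proof}

\section{Proof of Theorem \ref{thm:turan}}\label{sec:turan}

The difficulty is that the negative frequencies may be spread over many dyadic scales, and we cannot pay $T(Q)$ at each of them. We avoid this by working with an extremal polynomial.

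\subsection{An extremal polynomial}
Fix $d\ge1$. On the space $\mathcal T_d$ of trigonometric polynomials with frequencies in $[-d,d]$ consider
\[
\Phi(Q)=\log\abs{c_0}-40\,N(Q)-B\,T(Q)\in[-\infty,\infty).
\]
We have to show that $\Phi\le0$. Since $T$ is continuous and $N$ is lower semicontinuous, $\Phi$ is upper semicontinuous. The formulas of Jensen and Vi\`ete give $\abs{c_n}\le4^de^{T(Q)}$ for all $n$. So on the set $\{\Phi\ge0\}$ we have $(B-1)T\le d\log4$, and this set is compact. It contains the constant polynomial $1$. Hence $\Phi$ attains its maximum at some $Q\in\mathcal T_d$, which we now fix.

If $N(Q)=0$, then $\log\abs{c_0}\le T(Q)$ by Jensen's formula, so $\Phi(Q)\le0$ and we are done. We assume that $N(Q)\ge1$ and derive a contradiction.

Let $-\rho<0$ be the lowest frequency of $Q$. For $j\ge0$ put $\rho_j=2^{-j}\rho$ and
\[
k_j=\#\{n<-\rho_j:\ c_n\ne0\},\qquad h_j=\log\Bigl(1+\sum_{n<-\rho_j}\abs{c_n}\Bigr).
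\]
Then $0=h_0<h_1\le h_2\le\dots$, and the sequence $(h_j)$ is eventually constant. Our first competitor is
\[
Q_j(x)=e^{-h_j}\sum_{n\ge-\rho_j}c_ne^{inx}.
\]

\begin{lem}\label{lem:first}
For every $j\ge0$ we have $T(Q_j)\le T(Q)$ and $k_j\le h_j/40$.
\end{lem}

\begin{proof}
The first claim follows from
$\abs{Q_j}\le e^{-h_j}(\abs Q+e^{h_j}-1)\le\max(1,\abs Q)$.
As $N(Q_j)=N(Q)-k_j$, we get $\Phi(Q)\ge\Phi(Q_j)\ge\Phi(Q)-h_j+40k_j$.
\end{proof}

Now fix $j\ge0$ and put
\[
h=h_{j+2}>0,\qquad t=\frac h8,\qquad s=\frac h{8192}.
\]
We rescale $Q_j$ so that its frequencies become non-negative:
\[
F(z)=e^{iz}Q_j(z/\rho_j)=\sum_{\nu\ge0}\gamma_\nu e^{i\nu z},\qquad
\nu=1+\frac n{\rho_j},\quad\gamma_\nu=e^{-h_j}c_n .
\]
Note that $\nu<\frac12$ means $n<-\rho_{j+1}$, and $\nu<\frac34$ means $n<-\rho_{j+2}$. Let $H$ be the Poisson integral of $\log^+\abs F$. The function $x\mapsto H(\rho_jx+it)$ is $2\pi$-periodic and non-negative, and its mean is $T(Q_j)$. Although this mean may be huge, a second competitor shows that the function is small on half of the circle.

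\begin{lem}\label{lem:second}
The set $X=\{x\in\T:\ H(\rho_jx+it)\le s\}$ satisfies $\sigma(X)\ge\frac12$.
\end{lem}

\begin{proof}
Let $\widetilde Q(x)=e^{-s-t}Q_j(x+it/\rho_j)$. This polynomial belongs to $\mathcal T_d$, its constant term is $e^{-s-t-h_j}c_0$, and $N(\widetilde Q)\le N(Q)$. Since $\abs{\widetilde Q(x)}=e^{-s}\abs{F(\rho_jx+it)}$, Lemma~\ref{lem:poisson}(i) and Lemma~\ref{lem:first} give
\[
T(\widetilde Q)\le\int_\T\bigl(H(\rho_jx+it)-s\bigr)_+\,d\sigma(x)\le T(Q)-s\,\sigma(X^c).
\]
From $\Phi(\widetilde Q)\le\Phi(Q)$ we obtain
\[
Bs\,\sigma(X^c)\le s+t+h_j\le(1+1024+8192)s<\tfrac12Bs. \qedhere
\]
\end{proof}

\subsection{A Gaussian filter}
We use Lemma~\ref{lem:second} to separate the lowest frequencies of $F$ from the others.

\begin{lem}\label{lem:third}
We have $h_{j+1}\le h_j+\frac14h_{j+2}$.
\end{lem}

\begin{proof}
Write $F=G+R$, where $G$ collects the terms with $\nu<\frac34$. On the real line $\abs G\le e^h-1$, so $\abs R\le e^h\max(1,\abs F)$. Lemma~\ref{lem:poisson}(i), applied to $F$ and to $e^{-3iz/4}R(z)$, gives for $\operatorname{Im}z>0$
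\begin{equation}\label{eq:FR}
\abs{F(z)}\le e^{H(z)},\qquad\abs{R(z)}\le e^{h-\frac34\operatorname{Im}z}\,e^{H(z)} .
\end{equation}

Fix a frequency $\mu<\frac12$ of $F$ and define
\[
\kappa(w)=\frac1{\sqrt{64\pi h}}\exp\Bigl(-\frac{w^2}{64h}-i\mu w\Bigr),\qquad
\mathcal KP(u)=\int_\R P(u+w)\kappa(w)\,dw .
\]
The operator $\mathcal K$ multiplies $e^{i\nu u}$ by $e^{-16h(\nu-\mu)^2}$. When $P$ is a finite exponential sum, the integral can be moved to any horizontal line.

Let $u=\rho_jx$ with $x\in X$, and let $y\ge t$. By Lemma~\ref{lem:poisson}(ii) and the choice of $s$ and $t$,
\[
H(u+v+iy)\le\frac{v^2}{128h}+\frac y{512}\qquad(v\in\R).
\]
Since $\abs{\kappa(v+iy)}=(64\pi h)^{-1/2}\exp\bigl(\frac{y^2-v^2}{64h}+\mu y\bigr)$, it follows that
\begin{equation}\label{eq:gauss}
\int_\R e^{H(u+v+iy)}\abs{\kappa(v+iy)}\,dv\le\sqrt2\,\exp\Bigl(\frac{y^2}{64h}+\frac y2+\frac y{512}\Bigr).
\end{equation}
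We combine \eqref{eq:FR} with \eqref{eq:gauss}, taking $y=h/8$ for $F$ and $y=8h$ for $R$:
\begin{align*}
\abs{\mathcal KF(u)}&\le\sqrt2\,\exp\Bigl(\frac h{4096}+\frac h{16}+\frac h{4096}\Bigr),\\
\abs{\mathcal KR(u)}&\le\sqrt2\,\exp\Bigl(h-6h+h+4h+\frac h{64}\Bigr).
\end{align*}
Therefore $\abs{\mathcal KG(\rho_jx)}\le3e^{h/8}$ for $x\in X$.

The function $x\mapsto e^{-i\rho_jx}\mathcal KG(\rho_jx)$ is a trigonometric polynomial with at most $k=k_{j+2}$ terms, and $\gamma_\mu$ is one of its coefficients. By Lemmas~\ref{lem:TN} and~\ref{lem:second},
\[
\abs{\gamma_\mu}\le3\cdot28^{k-1}e^{h/8}.
\]
There are at most $k$ frequencies $\mu<\frac12$, and $1\le k\le h/40$ by Lemma~\ref{lem:first}. Hence
\[
e^{h_{j+1}-h_j}=1+\sum_{\mu<1/2}\abs{\gamma_\mu}\le1+3k\cdot28^{k-1}e^{h/8}\le e^{5k+h/8}\le e^{h/4}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:turan}]
We claim that $h_{j+1}\ge2h_j$ for all $j\ge0$. For $j=0$ this holds because $h_0=0$. If it holds for some $j$, then Lemma~\ref{lem:third} gives $h_{j+1}\le\frac12h_{j+1}+\frac14h_{j+2}$, that is, $h_{j+2}\ge2h_{j+1}$. Since $h_1>0$, the sequence $(h_j)$ is unbounded. But it is eventually constant, a contradiction. So the extremal polynomial has $N(Q)=0$, and $\Phi\le0$ on $\mathcal T_d$ for every $d$.
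\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Let $L=10^8$. For $0\ne f\in L^2(\R)$ and $u>0$ put
\begin{equation}\label{eq:alpha}
\alpha(u)=\abs{\supp^2_{e^{-u}}(f)},\qquad\beta(u)=\abs{\supp^2_{e^{-u}}(\wh f)} .
\end{equation}
Both functions are non-decreasing.

\subsection{Increments of approximate supports}
The next proposition says that $\abs f$ needs a set of definite measure to fall from one level to a much lower one.

\begin{prop}\label{prop:incr}
For every $u\ge1$,
\[
\alpha(Lu)-\alpha(u)\ \ge\ \frac u{\beta(Lu)} .
\]
\end{prop}

\begin{proof}
Put $\ve=e^{-Lu}$ and $\delta=1/(4B)$. The claim is invariant under dilations and scalar multiplication, so we may assume that $\norm f_2=1$ and $\beta(Lu)=\delta$. Suppose, to get a contradiction, that
\[
\Delta:=\alpha(Lu)-\alpha(u)<u/\delta .
\]

\emph{Step 1: the sets.} Fix a Borel representative of $f$ and optimal Borel sets $E\subseteq E'$ of measures $\alpha(u)$ and $\alpha(Lu)$. With $\lambda=f^*(\alpha(u))$ we have $\abs f\ge\lambda$ on $E$ and $\abs f\le\lambda$ outside $E$. Thus
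\[
\lambda^2\Delta\ge\int_{E'\setminus E}\abs f^2=e^{-2u}-\ve^2\ge\tfrac12e^{-2u},
\]
and so
\begin{equation}\label{eq:lambda}
\log\frac1\lambda\le u+\frac12\log\frac{2u}\delta\le u+\frac u\delta .
\end{equation}
Let $\Sigma$ be an optimal set for $\wh f$ of measure $\delta$, and let $g$ be the continuous function with $\wh g=\wh f\one_\Sigma$. Then $\norm g_2\le1$ and $\norm g_\infty\le\sqrt\delta\le1$. The function $r=f\one_{E'}-g$ satisfies $\norm r_2\le2\ve$.

Since $\int_E\abs f^2=1-e^{-2u}>\frac49$, there is a point $x_0\in E$ with $\abs{r(x_0)}\le3\ve\abs{f(x_0)}$. Then $\abs{f(x_0)}\le2\abs{g(x_0)}\le2$, and so $\abs{r(x_0)}\le6\ve$. Translating $f$ does not change $\abs{\wh f}$, so we may assume that $x_0=0$.

\emph{Step 2: the lattice.} Apply Lemma~\ref{lem:lattice} to each of the functions $\psi=\one_{E'\setminus E}$, $\abs g^2$, $\abs r^2$. The inequality $\sum_{n\ne0}\psi(n\tau)\le8\int\psi$ fails on a set of $\tau\in[1,2]$ of measure at most $\frac14$. By the same lemma, $E'\cap\tau\Z$ is finite for almost every $\tau$. Adding the terms with $n=0$, we find $\tau\in[1,2]$ such that $E'\cap\tau\Z$ is finite and
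\begin{equation}\label{eq:tau}
\#\bigl((E'\setminus E)\cap\tau\Z\bigr)\le8\Delta,\quad
\sum_{n\in\Z}\abs{g(n\tau)}^2\le9,\quad
\sum_{n\in\Z}\abs{r(n\tau)}^2\le81\ve^2 .
\end{equation}

\emph{Step 3: periodization.} Consider the trigonometric polynomial
\[
P(x)=\sum_{n:\ n\tau\in E'}f(n\tau)e^{inx}.
\]
We have $P=\Gamma+R$ in $L^2(\sigma)$, where $\Gamma=\sum_ng(n\tau)e^{inx}$ and $R=\sum_nr(n\tau)e^{inx}$. By \eqref{eq:tau}, $\norm R_2\le9\ve$ and $\norm P_2\le3+9\ve\le4$.

The $1$-periodic function $\theta\mapsto\tau^{-1}\sum_{l\in\Z}\wh g\bigl((l-\theta)/\tau\bigr)$ is integrable over a period, and its $n$th Fourier coefficient is $g(n\tau)$. So it equals $\Gamma(2\pi\theta)$ almost everywhere. It vanishes outside $\Z-\tau\Sigma$. Hence $\Gamma=0$ almost everywhere outside a set $Z\subseteq\T$ with $\sigma(Z)\le\tau\abs\Sigma\le2\delta$.

Outside $Z$ we have $\log^+\abs{P/\ve}\le\abs R/\ve$, and on $Z$ we have $\log^+\abs{P/\ve}\le Lu+\abs P$. Consequently,
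\begin{equation}\label{eq:T}
T(P/\ve)\le2\delta Lu+13 .
\end{equation}

\emph{Step 4: the first large coefficient.} The set $E\cap\tau\Z$ is finite and contains $0$. Let $n_0\tau$ be its smallest element, and let $Q(x)=\ve^{-1}e^{-in_0x}P(x)$. The constant term of $Q$ has modulus at least $\lambda/\ve$. All negative frequencies of $Q$ come from points of $E'\setminus E$, so $N(Q)\le8\Delta\le8u/\delta$. Theorem~\ref{thm:turan}, together with \eqref{eq:lambda} and \eqref{eq:T}, yields
\[
Lu-u-\frac u\delta\ \le\ \log\frac\lambda\ve\ \le\ \frac{320u}\delta+B(2\delta Lu+13).
\]
As $\delta=1/(4B)$ and $u\ge1$, this gives $L/2\le1+1297B<3\cdot10^7$, which is false.
\end{proof}

\subsection{Summation over the precisions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m\ge1$, and choose the integer $J\ge0$ with $L^J\le m<L^{J+1}$. Theorem~\ref{thm:DS} gives $\alpha(1)\beta(1)\ge(1-2/e)^2\ge1/L$. Adding the inequalities of Proposition~\ref{prop:incr} for $u=1,L,\dots,L^{J-1}$, we get
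\[
\alpha(m)\ge\alpha(L^J)\ge\sum_{l=0}^J\frac{L^{l-1}}{\beta(L^l)} .
\]
Since $\beta$ is non-decreasing, the sum of $1/\beta(j)$ over the integers $L^l\le j<L^{l+1}$ is at most $L^{l+1}/\beta(L^l)$. The same argument applies to $\wh f$ in place of $f$, so
\begin{equation}\label{eq:L2}
\alpha(m)\ge L^{-2}\sum_{j=1}^m\frac1{\beta(j)},\qquad
\beta(m)\ge L^{-2}\sum_{j=1}^m\frac1{\alpha(j)} .
\end{equation}

Now let $1\le p\le2$. We have $(10^{-j})^{p/2}\le e^{-j}$, so Lemma~\ref{lem:comp} gives $\alpha(j)\le S^p_j(f)$ and $\beta(j)\le S^p_j(\wh f)$. Hence \eqref{eq:L2} implies \eqref{eq:main} with $c=L^{-2}$.
\end{proof}

\section{Proofs of Theorems \ref{thm:converse} and \ref{thm:rearr}}\label{sec:constr}

Let $\mathcal P$ be the class of even, continuous, integrable functions $h\neq0$ with $h\ge0$ and $\wh h\ge0$. It is closed under products, convolutions and the Fourier transform. For $h\in\mathcal P$ we have $\max h=h(0)=\int\wh h$.

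\subsection{First step: a single bump}
The classical construction of a compactly supported function with a rapidly decaying transform convolves infinitely many narrow bumps, see \cite{In}. We alternate such convolutions with multiplications by wide bumps. To control the loss of mass we use Wiener's observation that a function with non-negative Fourier transform is controlled by its behaviour near the origin.

Put
\[
\phi(x)=\Bigl(\frac{\sin(\pi x/8)}{\pi x/8}\Bigr)^2,\qquad\phi_r(x)=\phi(x/r).
\]
Then $\phi_r\in\mathcal P$, and $\wh{\phi_r}$ is a probability density supported in $[-\frac1{8r},\frac1{8r}]$. Moreover, $\phi\ge\frac12$ on $[-2,2]$ and $\phi(x)\le\min(1,7/x^2)$.

\begin{lem}\label{lem:chain}
Let $1=r_0\le r_1\le\dots\le r_n$ with $r_{j+1}\le2r_j$. For $0\le j\le n$ let $\mu_j$ be an even probability measure on $[-\delta_j,\delta_j]$, where $\delta_0+\dots+\delta_j\le r_j/2$. Suppose that $h_0,\dots,h_{n+1}\in\mathcal P$ satisfy
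\[
h_j=\mu_j*(\phi_{r_j}h_{j+1})\qquad(0\le j\le n).
\]
Then, with an absolute constant $K_0\ge1$,
\begin{equation}\label{eq:tail}
\int_{\abs x>R}h_0\ \le\ \Bigl(\frac{K_0r_m}R\Bigr)^{2m+2}\int_\R h_0\qquad(0\le m<n,\ R\ge r_m).
\end{equation}
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{eq:mass}
\int h_{j+1}\le C\int h_j\qquad(0\le j<n).
\end{equation}
Write $r=r_j$ and $h=h_{j+2}$. Since $\delta_{j+1}\le r$, both $\mu_{j+1}*\phi_r$ and $\phi_{r_{j+1}}$ are at least $\frac12$ on $[-r,r]$. Hence
\[
\int h_j=\int\phi_rh_{j+1}=\int(\mu_{j+1}*\phi_r)\,\phi_{r_{j+1}}h\ge\frac14\int_{-r}^rh .
\]
Let $\Lambda(x)=(1-\abs x/r)_+$. As $\wh\Lambda\ge0$ and $\wh h\ge0$, Parseval's formula gives $\int\Lambda(x-y)h(x)\,dx\le\int\Lambda h\le\int_{-r}^rh$ for all $y$. The functions $\Lambda(\cdot-lr)$, $l\in\Z$, form a partition of unity, and $\phi_{r_{j+1}}(x)\le\min(1,28r^2/x^2)$. Therefore
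\[
\int h_{j+1}=\int\phi_{r_{j+1}}h\le\Bigl(\sum_{l\in\Z}\ \sup_{\abs{x-lr}\le r}\phi_{r_{j+1}}(x)\Bigr)\int_{-r}^rh\le C\int_{-r}^rh ,
\]
and \eqref{eq:mass} follows.

Now put $R_0=R$ and $R_{j+1}=R_j-\delta_j$. For $j\le m$ we have $R_{j+1}\ge R/2$, so
\[
\int_{\abs x>R_j}h_j\le\int_{\abs x>R_{j+1}}\phi_{r_j}h_{j+1}\le\frac{28r_m^2}{R^2}\int_{\abs x>R_{j+1}}h_{j+1}.
\]
It remains to iterate this for $j=0,\dots,m$ and to apply \eqref{eq:mass} $m+1$ times.
\end{proof}

\begin{prop}\label{prop:bump}
There is an absolute constant $K\ge1$ such that for every admissible pair there is a $g\in\mathcal P$ with $g(0)=1$ and the following properties:
\begin{enumerate}
\item[(i)] $g\ge\frac12$ on $[-a_1/K,a_1/K]$ and $\int g\le Ka_1$;
\item[(ii)] for all $m\ge1$ and $q\in[1,\infty]$, the functions $g$ and $\wh g$ are $(q,100^{-m})$-supported on $[-Ka_m,Ka_m]$ and $[-Kb_m,Kb_m]$, respectively.
\end{enumerate}
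\end{prop}

\begin{proof}
The pair $(a_m/a_1)$, $(a_1b_m)$ is admissible, so by dilation we may assume that $a_1=1$. Then $b_1\ge1$. Put $a_0=b_0=1$ and
\[
\tilde a_m=\min_{0\le j\le m}2^{m-j}a_j,\qquad\tilde b_m=\min_{0\le j\le m}2^{m-j}b_j .
\]
Then $\tilde a_0=1$, $\tilde a_m\le a_m$ and $\tilde a_m\le\tilde a_{m+1}\le2\tilde a_m$, and the same holds for $\tilde b_m$. The sums $A_m=\sum_{j=0}^m1/a_j$ satisfy $A_m\le2b_m$ and $A_{m+1}\le2A_m$, hence $A_m\le2\tilde b_m$. Also $1/\tilde a_j\le\sum_{l\le j}2^{l-j}/a_l$. Summing over $j$ and arguing symmetrically, we obtain
\begin{equation}\label{eq:reg}
\sum_{j=0}^m\frac1{\tilde a_j}\le2A_m\le4\tilde b_m,\qquad\sum_{j=0}^m\frac1{\tilde b_j}\le4\tilde a_m .
\end{equation}

Let $\mathsf M_rh=\phi_rh$ and $\mathsf C_rh=\wh{\phi_r}*h$. These operators preserve $\mathcal P$, and the Fourier transform interchanges them. For $n\ge1$ define
\[
g_n=\lambda_n\,\mathsf C_{\tilde b_0}\mathsf M_{\tilde a_0}\mathsf C_{\tilde b_1}\mathsf M_{\tilde a_1}\cdots\mathsf C_{\tilde b_n}\mathsf M_{\tilde a_n}\phi ,
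\]
where $\lambda_n>0$ is chosen so that $g_n(0)=1$. Then
\[
\wh{g_n}=\lambda_n\,\mathsf M_{\tilde b_0}\mathsf C_{\tilde a_0}\mathsf M_{\tilde b_1}\mathsf C_{\tilde a_1}\cdots\mathsf M_{\tilde b_n}\mathsf C_{\tilde a_n}\wh\phi .
\]
By \eqref{eq:reg}, Lemma~\ref{lem:chain} applies to $h_0=g_n$ with $r_j=\tilde a_j$ and $\delta_j=1/(8\tilde b_j)$. It also applies to $h_0=\wh{g_n}$ with $r_j=\tilde b_j$, with the Dirac mass as $\mu_0$, and with $\delta_j=1/(8\tilde a_{j-1})$ for $j\ge1$.

For either of these two functions, \eqref{eq:tail} with $m=0$ gives
\[
\int h_0\le Ch_0(0),\qquad\int\abs xh_0(x)\,dx\le C\int h_0 .
\]
The first inequality, used for both functions, shows that $c\le\wh{g_n}(0)=\int g_n\le C$. The second then shows that $g_n$ and $\wh{g_n}$ are $C$-Lipschitz. By the Arzel\`a--Ascoli theorem and the uniform bound on the tails, along a subsequence $g_n\to g$ and $\wh{g_n}\to\wh g$, locally uniformly and in $L^1$. The limit $g\in\mathcal P$ inherits all these estimates, and $g$ and $\wh g$ satisfy \eqref{eq:tail} for every $m\ge0$.

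This proves (i) for large $K$. It also shows that $\norm g_q\ge c$ and $\norm{\wh g}_q\ge c$ for all $q\in[1,\infty]$. For $K\ge K_0$, the estimate \eqref{eq:tail} gives $\int_{\abs x>Ka_m}g\le C(K_0/K)^{2m+2}$. A non-negative $C$-Lipschitz function satisfies $g(x)^2\le2C\int_x^\infty g$. So the $L^1$ and $L^\infty$ norms of $g$ on $\{\abs x\ge Ka_m\}$, and hence all its $L^q$ norms there, are at most $C(K_0/K)^{m+1}$. The same holds for $\wh g$ on $\{\abs\xi\ge Kb_m\}$. Taking $K$ large, we get (ii).
\end{proof}

\subsection{Second step: superposition}
Let $(a_m)$, $(b_m)$ be admissible and let $j\ge1$. Admissibility is preserved when one of the sequences is increased. Let $u_j$ be the function given by Proposition~\ref{prop:bump} for the pair $(\max(a_m,a_j))_m$, $(b_m)_m$. Define $v_j$ by letting $\wh{v_j}$ be the function given for the pair $(\max(b_m,b_j))_m$, $(a_m)_m$. Then $u_j,v_j\in\mathcal P$, and for all $q\in[1,\infty]$:
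\begin{enumerate}
\item[(a)] $0\le u_j\le u_j(0)=1$, $u_j\ge\frac12$ on $[-a_j/K,a_j/K]$, and $\int u_j\le Ka_j$;
\item[(b)] the functions $u_j$ with $j\le m$, and all the functions $v_j$, are $(q,100^{-m})$-supported on $[-Ka_m,Ka_m]$.
\end{enumerate}
The same statements hold with $\wh{v_j},\wh{u_j},(b_m)$ in place of $u_j,v_j,(a_m)$.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
After a dilation we have $a_1=b_1\ge1$. Multiplying both sequences by $2K$, we may assume that $a_1=b_1\ge2K$. By (a),
\begin{equation}\label{eq:unorm}
\norm{u_j}_p^p\ge\norm{u_j}_2^2\ge\frac{a_j}{2K}\ge1 .
\end{equation}
In particular $\norm{u_j}_p\ge\norm{u_j}_2$. Also $\norm{\wh{u_j}}_1=1\le\norm{\wh{u_j}}_2$, so H\"older's inequality gives $\norm{\wh{u_j}}_p\le\norm{\wh{u_j}}_2\le\norm{u_j}_p$. Symmetrically, $\norm{v_j}_p\le\norm{\wh{v_j}}_p$. Put
\[
U_j=\frac{u_j}{\norm{u_j}_p},\qquad V_j=\frac{v_j}{\norm{\wh{v_j}}_p},\qquad
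f=\frac{U_1+V_1}{10}+\sum_{j\ge1}\frac{U_j+V_j}{10^j}.
\]
The functions $U_j,V_j$ and their transforms are non-negative and have $L^p$ norm at most one. Hence $f,\wh f\in L^p$ and $\frac15\le\norm f_p\le\frac15+\frac29<\frac12$.

By (b), the $L^p$ norm of $f$ outside $[-Ka_m,Ka_m]$ is at most
\[
\tfrac12\cdot100^{-m}+\sum_{j>m}10^{-j}\le\bigl(\tfrac1{20}+\tfrac19\bigr)10^{-m}\le10^{-m}\norm f_p .
\]
Thus $S^p_m(f)\le2Ka_m$.

Conversely, let $\abs E\le a_m/(8K)$. Then $\norm{U_m\one_E}_p^p\le\frac14$ by (a) and \eqref{eq:unorm}. Since $f\ge10^{-m}U_m$, we get
\[
\norm{f\one_{E^c}}_p\ge\tfrac34\cdot10^{-m}>10^{-m}\norm f_p .
\]
Thus $S^p_m(f)\ge a_m/(8K)$. The estimates for $\wh f$ follow by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rearr}]
After a dilation and a scalar multiplication we have $\norm f_\infty=\norm{\wh f}_\infty=1$. For $m\ge1$ let
\[
D_m=\abs{\{\abs f>10^{-m}\}},\qquad D_m'=\abs{\{\abs{\wh f}>10^{-m}\}} .
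\]
These numbers are positive, and $\sum_m10^{-m}(D_m+D_m')<\infty$ because $f,\wh f\in L^1$. Choose an integer $m_0\ge0$ with $10^{-m_0}\max(\norm f_1,\norm{\wh f}_1)\le\norm f_2^2$. Then
\[
\int_{\{\abs f\le10^{-m-m_0}\}}\abs f^2\le10^{-m-m_0}\norm f_1\le e^{-2m}\norm f_2^2 .
\]
In the notation \eqref{eq:alpha} this means that $\alpha(m)\le D_{m+m_0}$. Likewise $\beta(m)\le D'_{m+m_0}$. By \eqref{eq:L2}, the pair
\[
a_m=LD_{m+m_0},\qquad b_m=LD'_{m+m_0}
\]
is admissible. Take the corresponding functions $u_j,v_j$ and put
\[
g=\sum_{j\ge1}10^{-j}(u_j+v_j),\qquad M_0=\sum_{j\ge1}10^{-j}(1+Ka_j+Kb_j)<\infty .
\]
We have $\max v_j=\int\wh{v_j}\le Kb_j$ and $\int v_j=1$. So the series converges uniformly and in $L^1$, and $0\le g\le M_0$. By (a) and (b), for $m\ge1$,
\begin{align}
g(x)&\le(M_0+1)10^{-m}&&\text{if }\abs x\ge Ka_m,\label{eq:up}\\
g(x)&\ge\tfrac12\cdot10^{-m}&&\text{if }\abs x\le a_m/K.\label{eq:down}
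\end{align}
We check the theorem with $C=KL$.

Let $t=\abs x/C$. If $t\ge D_{m+m_0}$ for all $m$, then $g(x)=0$ by \eqref{eq:up}. Otherwise let $m\ge1$ be the least index with $t<D_{m+m_0}$. Then $f^*(t)>10^{-m-m_0}$ by \eqref{eq:rearr}. Also $g(x)\le(M_0+1)10^{1-m}$, by \eqref{eq:up} if $m\ge2$ and trivially if $m=1$. In all cases $g(x)\le(M_0+1)10^{m_0+1}f^*(\abs x/C)$.

Next let $t=C\abs x$ and suppose that $f^*(t)>0$. Choose $m\ge1$ with $10^{-m}<f^*(t)\le10^{1-m}$. Then $t<D_m\le a_m$, so \eqref{eq:down} gives $g(x)\ge f^*(C\abs x)/20$. The estimates for $\wh g$ follow by symmetry.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
The first claim follows from Theorem~\ref{thm:main}, since $S^2_m(f)\le\abs E$ for all $m$. For the second, note that $f\in L^1$ and that the function $g$ from Theorem~\ref{thm:rearr} is non-zero and compactly supported. By the classical theorem of Paley and Wiener (see \cite{HJ}), $\int_\R(1+\xi^2)^{-1}\log\wh g(\xi)\,d\xi>-\infty$. It remains to use the upper bound for $\wh g$.
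\end{proof}

\section{Further remarks}

\subsection{The case $p>2$}
The range of exponents in Theorem~\ref{thm:main} cannot be enlarged, as the continuous form of the example in \cite[Section~5]{Ay} shows. The function
\[
f_\lambda(x)=e^{-\pi\lambda^2x^2}+\lambda^{-1}e^{-\pi x^2/\lambda^2}
\]
is its own Fourier transform. The ratio of the $L^p$ norms of its second and first terms is $\lambda^{2/p-1}$. Hence for $p>2$ and fixed $m$ we have $S^p_m(f_\lambda)=S^p_m(\wh{f_\lambda})\to0$ as $\lambda\to\infty$.

\subsection{Relations to special $k$-Hadamard operators}
No growth in $m$ can be derived from the assumptions of \cite{WW} and \cite{Ay} alone. The Walsh--Fourier transform $W$ on $[0,\infty)$ is a unitary involution whose kernel takes the values $\pm1$, and $W\one_{[0,2^n)}=2^n\one_{[0,2^{-n})}$. Let $(a_m)$ and $(b_m)$ be \emph{arbitrary} non-decreasing sequences of powers of two with $a_1,b_1\ge1$. The proof of Theorem~\ref{thm:converse}, with $u_j=\one_{[0,a_j)}$ and $Wv_j=\one_{[0,b_j)}$, produces an $f$ for which $S^p_m(f)$ and $S^p_m(Wf)$ are comparable to $a_m$ and $b_m$.

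\subsection{Relations to the Mahler measure}
Akhtari and Vaaler \cite{AV} proved that if a polynomial has $n+1$ non-zero coefficients, then the one preceded by exactly $k$ others has modulus at most $\binom nk$ times the Mahler measure. This is the closest result to Theorem~\ref{thm:turan} that we know of. Its exponent is of order $k\log(en/k)$ for $k\le n/2$, and the logarithm would destroy the sharp form of Proposition~\ref{prop:incr}. The example $(1+z)^n$ shows that the dependence on $n$ cannot be removed as long as the Mahler measure is used in place of $T$.

Theorem~\ref{thm:turan} also applies to infinite series. Let $F$ be analytic in the unit disc with $T=\sup_{r<1}\int\log^+\abs{F(re^{ix})}\,d\sigma(x)<\infty$. Apply the theorem to shifted partial sums of $F(rz)$ and pass to the limit. It follows that a Taylor coefficient of $F$ which is preceded by only $k$ non-zero ones has modulus at most $e^{40k+BT}$, however large its index is.

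\subsection{Towards higher dimensions}
On $\R^d$ it is natural to expect that \eqref{eq:main} holds with every $S^p_j$ replaced by $(S^p_j)^{1/d}$. We have not proved this. It would imply the bound $Ce^{C(\abs E\abs\Sigma)^{1/d}}$ in Theorem~\ref{thm:Na}, which is suggested in \cite{Ja1}.

\end{document}
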